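# Random Penalties for Online Decentralized ADMM: Improved Regret and Matching Lower Bounds on Rings

Claude

*Autonomous unpublished manuscript*

**Abstract** The online decentralized ADMM of Xu, Ling and Ribeiro has global regret $O(n(m\sigma)^{1/2}\sqrt T)$ on a network with $n$ agents, $m$ arcs and diameter $\sigma$. We determine how far the choice of its two constant parameters can lower the exponent $1/2$. For convex Lipschitz costs fixed in advance, one shared random penalty lowers it to $5/12$ in expectation. This holds on every connected network, with degree-dependent proximal weights if the network is irregular. For smooth costs and large $T$, the exponent for each agent's expected regret drops to $1/4$. On rings with $T\gtrsim n^4$, all three exponents are sharp. In particular, we construct one stream, in dimension $O(n^{2/3})$, on which every constant parameter pair has regret $\Omega(n^{11/6}\sqrt T)$, even if it is tuned in hindsight. For quadratically regularized costs and linearly growing parameters, the corresponding sharp rate on rings is $n^{8/3}\log T$ as $T\to\infty$.

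**Keywords** Decentralized online learning · ADMM · Random penalty · Regret lower bound

**Mathematics Subject Classification** 90C25 · 68W27

## 1 Introduction

This paper studies online learning by $n$ agents in a connected network. At time $k$, agent $i$ holds an estimate $x_k^i\in\mathbb R^p$. It then observes a convex cost $f_k^i$, updates its estimate and sends it to its neighbors. With $x^*$ a minimizer of the total cost, the regret of agent $j$ and the global regret are

$$\mathcal R^j=\sum_{k=1}^T\sum_{i=1}^n\big(f_k^i(x_k^j)-f_k^i(x^*)\big),\qquad \mathcal R_{\rm G}=\max_j\mathcal R^j. \tag{1.1}$$

Xu, Ling and Ribeiro [1] propose an online decentralized ADMM, called oDM, with a penalty $\rho$ and a proximal weight $\eta$. Optimizing the free constant in their Theorem 4.6 gives $\mathcal R_{\rm G}=O(n\sqrt{m\sigma T})$, which is $O(n^2\sqrt T)$ on line-like networks. That theorem fixes the parameters before the data arrive, whereas their experiments tune them by hand. We ask how much the bound improves when the stream cannot be tailored to the parameters.

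The table gives the answer on a ring. Each entry is the exact order of the worst-case value of $\max_j\mathbb E\mathcal R^j/\sqrt T$, under the best rule of the stated kind for choosing constant parameters. The horizon is large and the dimension is unrestricted.

| Costs | Deterministic parameters | Random parameters, independent of the stream |
|---|---|---|
| Convex and Lipschitz | $n^2$ | $n^{11/6}$ |
| Also smooth | $n^2$ | $n^{3/2}$ |

The second column is our main result. The rate $n^{11/6}$ is also exact when the parameters are tuned with full knowledge of the stream.

We briefly review earlier bounds. Centralized online ADMM is analyzed in [2], and other distributed versions with $O(\sqrt T)$ regret appear in [3, 4]. Let $\xi$ be the spectral gap of a gossip matrix. Decentralized gradient descent has regret $O(n^{5/4}\xi^{-1/2}\sqrt T)$ [5]. Wan et al. [6] use blocking and accelerated gossip to obtain $O(n\xi^{-1/4}\sqrt{T\log n})$, and prove a lower bound $\Omega(n^{3/2}\sqrt T)$ on rings. Reference [7] extends this approach to compressed messages. For static problems, exact network-dependent rates of ADMM are given in [8, 9], and [9] proves a square-root speedup for over-relaxed ADMM on a quadratic problem.

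Our results compare with [6] in two ways on rings. For smooth costs, oDM with a random penalty attains the order of that lower bound. It needs no blocking or extra messages and loses no logarithmic factor. For nonsmooth costs, we raise the lower bound for oDM by a factor $n^{1/3}$, so no constant tuning makes it competitive with accelerated gossip. To our knowledge, neither the acceleration nor the exponent $5/12$ was known.

The mechanism is resonance. The disagreement modes of oDM are lightly damped oscillators whose frequencies depend on $\rho$. A random penalty hides these frequencies from the stream. However, subgradients are evaluated at the iterates, so even a fixed stream reacts to $\rho$. The main task is to measure how much convex costs can gain from this feedback.

Several tools come from elsewhere. Randomization against resonance is used in Hamiltonian Monte Carlo [10], and random stepsizes accelerate gradient descent on separable problems [11]. Inequality (4.1) is a discrete version of the velocity averaging lemma of Golse, Lions, Perthame and Sentis [12], with the penalty in the role of the velocity. Viewing an algorithm as a linear system with monotone feedback is standard [13].

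## 2 Problem Statement

The network is connected and bidirectional, with $n\ge2$ agents, degrees $d_i$, $m=\sum_i d_i$ arcs and diameter $\sigma$. Its Laplacian acts on stacked vectors by $(L_{\rm o}x)^i=\sum_{j\in\mathcal N_i}(x^i-x^j)$. Let $r$ be the largest effective resistance, that is, the least constant such that

$$\Delta(x)^2:=\max_{i,j}\|x^i-x^j\|^2\le r\,x^{\rm T}L_{\rm o}x\quad\text{for all }x. \tag{2.1}$$

Put $K=mr$. Testing (2.1) on an indicator vector gives $K\ge1$, and Cauchy–Schwarz along a shortest path gives $K\le m\sigma$. For a $d$-regular network, put $\delta=\lambda_2/(2d)$, where $\lambda_2$ is the least positive Laplacian eigenvalue.

Starting from $x_1=\alpha_1=0$, the oDM updates [1, (3.7)–(3.8)] are

$$g_k^i+(\eta^i+2\rho d_i)(x_{k+1}^i-x_k^i)+\rho(L_{\rm o}x_k)^i+\alpha_k^i=0,\qquad g_k^i\in\partial f_k^i(x_{k+1}^i), \tag{2.2}$$

$$\alpha_{k+1}=\alpha_k+\rho L_{\rm o}x_{k+1}. \tag{2.3}$$

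Step (2.2) is a proximal step, so it determines $x_{k+1}^i$ and $g_k^i$ uniquely. If the parameters vary with time, both steps use their values at time $k+1$. In [1], all agents share one weight $\eta^i=\eta$. We do the same on regular networks and let $\eta^i$ depend on $d_i$ otherwise.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i$ for the imaginary unit.

## 3 Algorithm Development

We randomize the penalty while holding $\eta^i+2\rho d_i$ fixed, so that the stepsize of the network average is not random. Let $\bar d=m/n$ and $\pi_i=(1+d_i/\bar d)/2$, so that $\sum_i\pi_i=n$. For $\gamma>0$ and $a\in[1/2,1]$, set

$$\rho=\frac{a}{4\bar d\gamma},\qquad \eta^i=\frac{\pi_i}{\gamma}-2\rho d_i>0. \tag{3.1}$$

**Algorithm 1** oDM with a random penalty

**Require:** A stepsize $\gamma>0$.

Step 1. Draw one number $a$, shared by all agents, from the triangular density $\varphi(a)=\max\{4-16|a-3/4|,0\}$.

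Step 2. Set $\rho$ and $\eta^i$ by (3.1).

Step 3. Run (2.2)–(2.3) for $k=1,\dots,T$.

Stacked vectors now carry the inner product $\langle x,y\rangle=\sum_i\pi_i\langle x^i,y^i\rangle$ and its norm. Define

$$\bar x=\frac1n\sum_i\pi_ix^i,\qquad x^\perp=(x^i-\bar x)_i,\qquad W=\frac1{4\bar d}\operatorname{diag}(\pi)^{-1}L_{\rm o}.$$

For sequences $(w_k,S_k)$ with $S_{k+1}=S_k+w_{k+1}$, and a scalar or matrix $s$, let

$$(\mathcal Z_sw)_k=(1-s)(w_{k+1}-w_k)+sS_{k+1}.$$

A solution starts *from rest* if $w_1=S_1=0$. The *response* to an input $u$ is the solution of $\mathcal Z_sw=u$ from rest.

**Proposition 3.1** *(i) The operator $W$ is self-adjoint, its kernel consists of the consensus vectors, and its other eigenvalues lie in $[1/(4K),1]$. Moreover,*

$$\Delta(x)^2\le(4K/n)\langle x,Wx\rangle. \tag{3.2}$$

*(ii) Under (3.1), the oDM iterates solve $\mathcal Z_{aW}x=-\gamma h$ from rest, where $h_k^i=g_k^i/\pi_i$. In particular, $\bar x_{k+1}=\bar x_k-\gamma\bar h_k$.*

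*(iii) For $s\in(0,1]$ and $\mathcal E_k=(1-s)\|w_k\|^2+s\|S_k\|^2$,*

$$2\langle(\mathcal Z_sw)_k,w_{k+1}\rangle\ge\mathcal E_{k+1}-\mathcal E_k+s\|w_{k+1}\|^2. \tag{3.3}$$

*(iv) For $s\in(0,1]$, solutions of $\mathcal Z_sw=0$ decay geometrically. If $\zeta=1-e^{-\mathrm i\omega}\ne0$, $w_{k+1}=e^{\mathrm i\omega k}$ and $S_k=w_k/\zeta$, then $(\mathcal Z_sw)_k=Z_s(\omega)e^{\mathrm i\omega k}$, where*

$$Z_s(\omega)=(1-s)\zeta+s/\zeta. \tag{3.4}$$

*Proof* See Appendix 1.

## 4 Regret Bounds

We first bound the accumulated disagreement (Sect. 4.1) and then convert that bound into regret bounds (Sect. 4.2).

**Assumption 4.1** The costs $f_k^i$ are convex and $L_f$-Lipschitz, and do not depend on the draw of $a$. Their total has a minimizer with $\|x^*\|\le D$.

### 4.1 Supporting Lemmas

For sequences of stacked vectors, write

$$\|v\|^2=\sum_{k\ge1}\|v_k\|^2,\qquad V(v)=\sum_{k\ge1}\langle v_k,Wv_k\rangle,\qquad [u,v]=\sum_{k\ge1}\langle u_k,v_{k+1}^\perp\rangle.$$

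A tilde denotes centering, as in $\tilde u=u-\mathbb Eu$. In this subsection, $u$ is a bounded input that vanishes for $k>T$ and may depend measurably on $a$. Its response under $\mathcal Z_{aW}$ is $v$. We continue oDM beyond time $T$ with zero costs.

**Lemma 4.2** *For each $a\in[1/2,1]$, we have $V(v)\le4[u,v]$ and $V(v)\le64K\|u\|^2$.*

*Proof* See Appendix 2.

The next lemma uses the fact that each frequency resonates with only a short interval of penalties.

**Lemma 4.3** *If $a$ has density $\varphi$, then*

$$\|\mathbb Ev^\perp\|^2\lesssim\sqrt K\,\big(\mathbb E\|v^\perp\|^2\big)^{1/2}\big(\mathbb E\|u\|^2\big)^{1/2}. \tag{4.1}$$

*If $u$ does not depend on $a$, then also $V(\mathbb Ev)\lesssim\|u\|^2$.*

*Proof* See Appendix 2.

By convexity, the part of the subgradients that fluctuates with $a$ can only remove energy on average. Combined with (4.1), this replaces $K$ in Lemma 4.2 by $K^{2/3}$.

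**Lemma 4.4** *If $a$ has density $\varphi$, then for an absolute constant $C$,*

$$\tfrac18\mathbb EV(v)-\mathbb E[\tilde u,v]\le CK^{2/3}\,\mathbb E\|u\|^2. \tag{4.2}$$

*For Algorithm 1 under Assumption 4.1, the quantity $\mathcal C=\sum_{k,i}\mathbb E\langle\tilde g_k^i,x_{k+1}^i\rangle$ is nonnegative, and*

$$\mathbb EV(x)+\gamma\mathcal C\lesssim K^{2/3}\gamma^2nL_f^2T. \tag{4.3}$$

*Proof* See Appendix 3.

### 4.2 Bounds of the Global Regret

**Theorem 4.5** *Let Assumption 4.1 hold on a connected network, and take $\gamma=D/(L_fK^{\vartheta}\sqrt T)$.*

*(a) With $\vartheta=1/2$ and any fixed $a\in[1/2,1]$ in (3.1), $\mathcal R_{\rm G}\lesssim nL_fDK^{1/2}\sqrt T$.*

*(b) With $\vartheta=5/12$, Algorithm 1 satisfies*

$$\mathbb E\mathcal R_{\rm G}\lesssim nL_fDK^{5/12}\sqrt T.$$

*(c) Suppose also that the costs have $\beta$-Lipschitz gradients and $T\ge(\beta D/L_f)^2K^3$. With $\vartheta=1/4$, Algorithm 1 satisfies*

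$$\max_j\mathbb E\mathcal R^j\lesssim nL_fDK^{1/4}\sqrt T.$$

*Proof* See Appendix 4.

Part (a) is essentially the bound of [1] and is included for comparison.

A strongly convex function cannot be Lipschitz on all of $\mathbb R^p$. For logarithmic regret we therefore use regularized costs $f_k^i+\frac\mu2\|\cdot\|^2$, as in the classification experiment of [1].

**Theorem 4.6** *On a connected $d$-regular network, let the costs be $f_k^i+\frac\mu2\|\cdot\|^2$, where $(f_k^i)$ is a fixed infinite stream of convex $L_f$-Lipschitz functions. Draw $a$ from $\varphi$, and run oDM with $\rho_k=a\mu k/(4d)$ and $\eta_k=(1-a/2)\mu k$. Then*

$$\limsup_{T\to\infty}\frac{\mathbb E\mathcal R_{\rm G}}{\log T}\lesssim\frac{nL_f^2}{\mu}K^{5/6}.$$

*Proof* See Appendix 5.

## 5 Lower Bounds

Throughout this section the network is $d$-regular with $\delta\le1/100$, and all agents share the parameters $\rho>0$ and $\eta\ge0$. Put

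$$\gamma=\frac1{\eta+2\rho d},\qquad s=\gamma\rho\lambda_2\in(0,\delta].$$

The calculation for Proposition 3.1(ii) gives $\mathcal Z_{\gamma\rho L_{\rm o}}x=-\gamma g$. Thus $\mathcal Z_s$ governs the slowest disagreement mode.

### 5.1 Supporting Lemmas

Describe a frequency $\omega\in(0,\pi/3]$ by $\nu=|\zeta|=2\sin(\omega/2)$. Resonance occurs at $\nu_*=\sqrt{s/(1-s)}\le2\sqrt\delta$. Indeed, (3.4) gives $Z_s(\omega)=P+\mathrm iQ$ with

$$P=(1-s)\frac{\nu^2+\nu_*^2}{2},\qquad Q=(1-s)\cos\frac\omega2\cdot\frac{\nu^2-\nu_*^2}{\nu}.$$

Consequently,

$$\frac{\nu^2}4\le P\le\max\{\nu,\nu_*\}^2,\qquad \frac{|\nu-\nu_*|}2\le|Q|\le\Big(1+\frac{\nu_*}\nu\Big)|\nu-\nu_*|. \tag{5.1}$$

**Lemma 5.1** *If $\nu_*\le\nu\le1$, the response $w$ of $\mathcal Z_s$ to $u_k=e^{\mathrm i\omega k}$ satisfies*

$$\Big|\frac{Z_s(\omega)}T\sum_{k=1}^Te^{-\mathrm i\omega(k-1)}w_k-1\Big|\lesssim\frac1{\nu^2T}.$$

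*Proof* See Appendix 6.

To defeat all parameters at once, we drive many frequencies. A nonsmooth term keeps the mode in phase with those near its resonance. Let

$$N=\lceil\delta^{-1/3}\rceil,\qquad \theta=2\sqrt\delta/N\asymp\delta^{5/6},\qquad \epsilon=N^{-1/2}.$$

For $b=1,\dots,N$, let $\omega_b$ correspond to $\nu_b=b\theta$. For $v\in\mathbb C^N$, define $R_kv=(e^{-\mathrm i\omega_bk}v_b)_b$ and

$$\psi_k(v)=\|\operatorname{Im}R_kv\|-\epsilon\sum_{b=1}^N\operatorname{Re}(R_kv)_b. \tag{5.2}$$

These functions are convex, positively homogeneous and $\sqrt2$-Lipschitz. They do not depend on $\rho$ or $\eta$.

**Lemma 5.2** *For every $s\in(0,\delta]$, the inclusion $(\mathcal Z_sw)_k\in-\partial\psi_k(w_{k+1})$ has a solution $w^*$ of constant norm $X\gtrsim1/\theta$. If $\nu_*\ge\theta$ and $T\ge16/\theta^2$, its solution from rest satisfies $\sum_{k=1}^T\|w_k\|\ge XT/2$.*

*Proof* See Appendix 7.

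### 5.2 Limits of Tuning

**Theorem 5.3** *Let the network be regular with $\delta\le1/100$, and let $T\ge C\delta^{-2}$ for a sufficiently large absolute constant $C$. Consider oDM with constant shared parameters $(\rho,\eta)$. The following streams exist and satisfy Assumption 4.1.*

*(a) For each $(\rho,\eta)$, there is a stream on $\mathbb R^3$ with $(L_f/D)$-Lipschitz gradients for which $\mathcal R_{\rm G}\gtrsim nL_fD\delta^{-1/2}\sqrt T$.*

*(b) Suppose that the network is vertex-transitive and that $\lambda_2$ has multiplicity $q\ge2$. There is one stream, in dimension $2q(N+1)+1$, such that for every $(\rho,\eta)$ and every agent $j$,*

$$\mathcal R^j\gtrsim nL_fD\delta^{-5/12}\sqrt T.$$

*(c) There are one stream on $\mathbb R^3$ with $(L_f/D)$-Lipschitz gradients and one agent $j$ such that $\mathcal R^j\gtrsim nL_fD\delta^{-1/4}\sqrt T$ for every $(\rho,\eta)$.*

*Proof* See Appendix 8.

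Parts (b) and (c) therefore apply to every distribution of the parameters, and to tuning in hindsight.

**Theorem 5.4** *On a network as in Theorem 5.3(b), there is one infinite stream of costs $f_k^i+\frac\mu2\|\cdot\|^2$, with $f_k^i$ convex and $L_f$-Lipschitz, that has the following property. For all $\rho>0$ and $\eta\ge0$, oDM with $\rho_k=\rho k$ and $\eta_k=\eta k$ satisfies*

$$\liminf_{T\to\infty}\frac{\mathcal R^j}{\log T}\gtrsim\frac{nL_f^2}\mu\,\delta^{-5/6}\quad\text{for every }j.$$

*Proof* See Appendix 9.

**Remark** On a ring with $n\ge32$, we have $K\asymp n^2$, $\delta=\sin^2(\pi/n)$ and $q=2$. The upper and lower bounds match, which proves the table in Sect. 1. The coefficient of $\log T$ is of order $n^{8/3}$, against $n^3$ in [1, Theorem 4.7].

On a large square torus, $K\asymp n\log n$ [14] and $\delta\asymp1/n$. Up to logarithms, the three coefficients of $\sqrt T$ are $n^{3/2}$, $n^{17/12}$ and $n^{5/4}$. The coefficient for grids in [1] is $n^{7/4}$.

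**Remark** On rings, the rate $n^{3/2}\sqrt T$ for smooth costs is optimal among all algorithms with one exchange per round. The delay argument of [6] carries over to our setting as follows.

Let $p=1$, $\ell=L_f/4$ and $M=\lfloor n/4\rfloor\le T$. Give the agents at distance at least $M$ from $j$ the cost $\pm\ell x$, with one independent fair sign per block of $M$ rounds. Add to every cost a nonnegative smooth convex term that vanishes on $[-D/2,D/2]$ and has slope $\pm2\ell$ outside $[-D,D]$. The current sign is independent of $x_k^j$, so the expected total cost at agent $j$'s estimates is nonnegative. By Khintchine's inequality, the better of the points $\pm D/2$ has expected total cost $-\Omega(n\ell D\sqrt{MT})$.

## 6 Conclusion

For streams fixed in advance, a random penalty improves the network exponent of oDM from $1/2$ to $5/12$, and to $1/4$ for smooth costs over long horizons. Rings show that no choice of constant shared parameters lowers these exponents further. The lower bounds cover the two kinds of schedule analyzed in [1], constant and linearly growing. We have not settled general time-varying schedules, or whether the exponent $5/12$ persists in bounded dimension.

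## Appendix 1: Proof of Proposition 3.1

*Proof* (i) The form $\langle x,Wy\rangle=x^{\rm T}L_{\rm o}y/(4\bar d)$ is symmetric, and connectivity identifies its kernel. The eigenvalues are at most $1$ because $x^{\rm T}L_{\rm o}x\le2\sum_id_i\|x^i\|^2\le4\bar d\|x\|^2$. Inequality (3.2) is (2.1) rewritten. Together with $\|x^\perp\|^2\le n\Delta(x)^2$, it bounds the nonzero eigenvalues from below.

(ii) By (2.3), $\alpha_k=\rho L_{\rm o}S_k$, where $S_k=\sum_{l\le k}x_l$. Multiplying (2.2) by $\gamma/\pi_i$ gives

$$x_{k+1}-x_k+aW(x_k+S_k)=-\gamma h_k.$$

Now substitute $x_k+S_k=S_{k+1}-(x_{k+1}-x_k)$.

(iii) Apply $2\langle y-y',y\rangle=\|y\|^2-\|y'\|^2+\|y-y'\|^2$ to $(w_{k+1},w_k)$ and to $(S_{k+1},S_k)$. Then drop the term $(1-s)\|w_{k+1}-w_k\|^2$.

(iv) Without input, $(w,S)$ is mapped to $((1-s)w-sS,\ (1-s)(w+S))$. Both eigenvalues of this map have modulus $\sqrt{1-s}$. Formula (3.4) follows by substitution. ∎

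## Appendix 2: Proofs of Lemmas 4.2 and 4.3

*Proof of Lemma 4.2* Apply (3.3) with $s=a\lambda$ to each eigenmode of $W$ with $\lambda>0$. Summing over modes and times gives $aV(v)\le2[u,v]$, which implies the first claim. The second follows from $[u,v]\le\|u\|\,\|v^\perp\|\le\|u\|\sqrt{4KV(v)}$. ∎

*Proof of Lemma 4.3* Fix an eigenmode with $\lambda>0$. For the components of $u$ and $v$ in this mode, put $\hat u=\sum_ku_ke^{-\mathrm i\omega k}$ and $\hat v=\sum_kv_{k+1}e^{-\mathrm i\omega k}$. The state starts from rest and eventually decays geometrically. Hence $Z_{a\lambda}(\omega)\hat v=\hat u$ for $0<|\omega|\le\pi$.

The symbol is affine in $a$:

$$Z_{a\lambda}(\omega)=c(a-a_*),\qquad c=\lambda(1-\zeta^2)/\zeta,\qquad a_*=-\zeta/c\in\mathbb C.$$

Since $|1-\zeta^2|=|2-e^{-\mathrm i\omega}|\ge1$, we have $|c|^2|a_*|\ge\lambda$. There are two cases.

- If $|a_*|\le2$, then $|c|\ge\sqrt{\lambda/2}$.
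- If $|a_*|>2$, then $|Z_{a\lambda}|\ge|c||a_*|/2\ge\sqrt{\lambda/2}$ for all $a\in[1/2,1]$.

Take $a_0=\operatorname{Re}a_*$ in the first case and $a_0=0$ in the second. In both cases $|Z_{a\lambda}|\ge\sqrt{\lambda/2}\,|a-a_0|$ on $[1/2,1]$. For any $t>0$, it follows that

$$\mathbb E\frac1{t^2+|Z_{a\lambda}|^2}\le4\int_{\mathbb R}\frac{\mathrm da}{t^2+\lambda(a-a_0)^2/2}\lesssim\frac{\sqrt K}t.$$

By Cauchy–Schwarz,

$$\|\mathbb E\hat v\|^2\le\mathbb E\frac1{t^2+|Z_{a\lambda}|^2}\cdot\mathbb E\big(t^2\|\hat v\|^2+\|\hat u\|^2\big)\lesssim\sqrt K\big(t\,\mathbb E\|\hat v\|^2+t^{-1}\mathbb E\|\hat u\|^2\big).$$

Integrate over $\omega$, sum over the modes, apply Parseval's identity and optimize $t$. This proves (4.1).

If $u$ is not random, then $\mathbb E\hat v=(\mathbb EZ_{a\lambda}^{-1})\hat u$. It therefore suffices to prove $|\mathbb EZ_{a\lambda}^{-1}|\lesssim\lambda^{-1/2}$. This is immediate when $|a_*|>2$.

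Suppose that $|a_*|\le2$. Since $\operatorname{Re}Z_s=(1-s)(1-\cos\omega)+s/2>0$ for $s\in(0,1]$, the point $a_*$ is not in $[1/2,1]$. The density $\varphi$ vanishes at both endpoints, so integration by parts gives

$$\mathbb EZ_{a\lambda}^{-1}=-\frac1c\int_{1/2}^1\varphi'(a)\log(a-a_*)\,\mathrm da.$$

The integral is bounded uniformly over $|a_*|\le2$, because $|\varphi'|\le16$ and the logarithm is locally integrable. Finally, $|c|\ge\sqrt{\lambda/2}$. ∎

## Appendix 3: Proof of Lemma 4.4

*Proof* Let $U^2=\mathbb E\|u\|^2$. Lemma 4.2, inequality (4.1) and $\|v^\perp\|^2\le4KV(v)$ give

$$\tfrac14\mathbb EV(v)-\mathbb E[\tilde u,v]\le[\mathbb Eu,\mathbb Ev]\le U\|\mathbb Ev^\perp\|\le C'K^{1/2}U^{3/2}\big(\mathbb EV(v)\big)^{1/4}.$$

By Young's inequality, the last expression is at most $\frac18\mathbb EV(v)+CK^{2/3}U^2$. This proves (4.2).

Now take $u=-\gamma h$ and $v=x$. Let primes denote a second run on the same stream with an independent draw of $a$. Monotonicity of the subdifferential gives

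$$\mathcal C=\frac12\sum_{k,i}\mathbb E\big\langle g_k^i-g_k'^{\,i},\ x_{k+1}^i-x_{k+1}'^{\,i}\big\rangle\ge0. \tag{A.1}$$

Put $z_k=\bar h_k-\mathbb E\bar h_k$. Since $\bar x_{k+1}=-\gamma\sum_{l\le k}\bar h_l$,

$$-\mathbb E[\tilde u,x]=\gamma\mathcal C-\gamma n\sum_k\mathbb E\langle z_k,\bar x_{k+1}\rangle=\gamma\mathcal C+\frac{\gamma^2n}2\,\mathbb E\Big(\Big\|\sum_kz_k\Big\|^2+\sum_k\|z_k\|^2\Big)\ge\gamma\mathcal C.$$

Also $\|h\|^2\le2nL_f^2T$, because $\pi_i\ge1/2$. Substituting these two bounds into (4.2) proves (4.3). ∎

## Appendix 4: Proof of Theorem 4.5

*Proof* Write $\Delta_k=\Delta(x_k)$. Since $\bar h_k=\frac1n\sum_ig_k^i$ has norm at most $L_f$,

$$\|x_k^j-x_{k+1}^i\|\le\tau_k:=\Delta_k+\Delta_{k+1}+\gamma L_f.$$

Convexity gives $f_k^i(x_k^j)-f_k^i(x^*)\le\langle g_k^i,x_k^j-x^*\rangle+B_k^{ij}$, where

$$B_k^{ij}=f_k^i(x_k^j)-f_k^i(x_{k+1}^i)-\langle g_k^i,x_k^j-x_{k+1}^i\rangle.$$

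We always have $B_k^{ij}\le2L_f\tau_k$. In the smooth case, $B_k^{ij}\le\beta\tau_k^2/2$. Telescoping $\|\bar x_k-x^*\|^2$ along $\bar x_{k+1}=\bar x_k-\gamma\bar h_k$ yields

$$\mathcal R^j\le\frac{nD^2}{2\gamma}+\frac{n\gamma L_f^2T}2+n\sum_{k=1}^T\langle\bar h_k,x_k^j-\bar x_k\rangle+\sum_{k=1}^T\sum_iB_k^{ij}. \tag{A.2}$$

By (3.2) and Cauchy–Schwarz,

$$\mathcal R_{\rm G}\lesssim\frac{nD^2}\gamma+n\gamma L_f^2T+nL_f\sqrt{TKV(x)/n}.$$

By Lemma 4.2, the last term is $O(n\gamma L_f^2TK)$. By (4.3) and Jensen's inequality, its expectation is $O(n\gamma L_f^2TK^{5/6})$. The stated stepsizes give (a) and (b).

For (c), the condition on $T$ ensures $\beta\gamma K^{5/3}\le1$. A convex function with $\beta$-Lipschitz gradient satisfies $\|g-g'\|^2\le\beta\langle g-g',x-x'\rangle$, where $g,g'$ are its gradients at $x,x'$ [15, Theorem 2.1.5]. Hence (A.1), (4.3) and (3.2) imply

$$\mathbb E\|\tilde h\|^2\le2\beta\mathcal C\lesssim\frac{nL_f^2T}K,\qquad \sum_k\mathbb E\Delta_k^2\lesssim K^{5/3}\gamma^2L_f^2T. \tag{A.3}$$

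The last sum in (A.2) therefore has expectation $O(n\beta K^{5/3}\gamma^2L_f^2T)=O(n\gamma L_f^2T)$.

Write $x=y+e$, where $y$ is the response to $-\gamma\mathbb Eh$ and $e$ is the response to $-\gamma\tilde h$. Apply Lemma 4.3 to $y$, and Lemma 4.2 with (A.3) to $e$. This gives

$$V(\mathbb Ex)\le2V(\mathbb Ey)+2\mathbb EV(e)\lesssim\gamma^2nL_f^2T.$$

By (3.2),

$$\sum_k\langle\mathbb E\bar h_k,\mathbb E(x_k^j-\bar x_k)\rangle\lesssim\gamma L_f^2TK^{1/2}.$$

For the fluctuation $z_k=\bar h_k-\mathbb E\bar h_k$, (A.3) gives

$$\sum_k\mathbb E\langle z_k,x_k^j-\bar x_k\rangle\le\Big(\frac{\mathbb E\|\tilde h\|^2}n\Big)^{1/2}\Big(\sum_k\mathbb E\Delta_k^2\Big)^{1/2}\lesssim\gamma L_f^2TK^{1/3}.$$

Thus $\mathbb E\mathcal R^j\lesssim nD^2/\gamma+n\gamma L_f^2TK^{1/2}$, which proves (c). ∎

## Appendix 5: Proof of Theorem 4.6

*Proof* In this proof, constants in $O(\cdot)$ may depend on the network, $L_f$ and $\mu$, but not on $k$, $T$ or $a$.

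For general schedules $\rho_k=\rho k$ and $\eta_k=\eta k$, put $\gamma=1/(\eta+2\rho d)$ and $y_k=kx_k$. Then (2.2)–(2.3) become

$$(\mathcal Z_{\gamma\rho L_{\rm o}}y)_k=-\gamma g_k+(I-\gamma\rho L_{\rm o})\frac{y_k}k-\gamma\mu\frac{y_{k+1}}{k+1},\qquad g_k^i\in\partial f_k^i(x_{k+1}^i). \tag{A.4}$$

Here $\gamma=1/\mu$ and $\gamma\rho L_{\rm o}=aW$. On the disagreement subspace, (A.4) is a geometrically stable linear system with bounded input and an $O(1/k)$ perturbation of its coefficients. The stability is uniform over $a\in[1/2,1]$. Hence $y_k^\perp$ and $S_k=\sum_{l\le k}y_l^\perp$ are $O(1)$, and $\Delta_k=O(1/k)$.

Averaging (A.4) over the agents gives

$$\bar x_{k+1}=-\frac1{\mu(k+2)}\sum_{l\le k}\bar g_l.$$

This is gradient descent with stepsize $1/(\mu(k+2))$ on $F_k(x)=\frac\mu2\|x\|^2+\langle\bar g_k,x\rangle$, and $\|\nabla F_k(\bar x_k)\|\le2L_f$. Therefore

$$F_k(\bar x_k)-F_k(x^*)\le\frac{\mu(k+1)}2\|\bar x_k-x^*\|^2-\frac{\mu(k+2)}2\|\bar x_{k+1}-x^*\|^2+\frac{2L_f^2}{\mu(k+2)}.$$

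We also have $\|x^*\|\le L_f/\mu$ and $\|\bar x_{k+1}-\bar x_k\|\le2L_f/(\mu k)$. Moreover, $F_k(x_k^j)-F_k(\bar x_k)\le2L_f\Delta_k+\mu\Delta_k^2/2$. Bounding $B_k^{ij}$ as in Appendix 4 yields

$$\mathcal R_{\rm G}\lesssim\frac{nL_f^2}\mu\log T+nL_f\sum_{k\le T+1}\Delta_k+O(1). \tag{A.5}$$

Let $v$ be the response to $u_k=-g_k/(\mu\sqrt{k+1})$, $k\le T$. Let $v'$ be the sequence whose partial sums are $S_k/\sqrt k$. Boundedness of $y_k^\perp$ and $S_k$ gives

$$v_k'=\sqrt k\,x_k^\perp+O(k^{-3/2}),\qquad (\mathcal Z_{aW}v')_k=u_k^\perp+O(k^{-3/2})\quad(k\le T).$$

The impulse response on the disagreement subspace is summable, so

$$\sum_{k\le T+1}\|v_k^\perp-\sqrt k\,x_k^\perp\|=O(1). \tag{A.6}$$

Put $\Gamma_k=\sum_{l\le k}(\bar g_l-\mathbb E\bar g_l)$. By (A.6),

$$-\mathbb E[\tilde u,v]=\frac1\mu\sum_{k\le T}\mathbb E\langle\tilde g_k,x_{k+1}\rangle+\frac n{\mu^2}\sum_{k\le T}\frac{\mathbb E\langle\Gamma_k-\Gamma_{k-1},\Gamma_k\rangle}{k+2}+O(1).$$

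The first sum is nonnegative as in (A.1). The second is nonnegative by summation by parts, since $2\langle\Gamma_k-\Gamma_{k-1},\Gamma_k\rangle\ge\|\Gamma_k\|^2-\|\Gamma_{k-1}\|^2$ and the weights decrease. Thus (4.2) gives $\mathbb EV(v)\lesssim K^{2/3}nL_f^2\mu^{-2}\log T+O(1)$.

Finally, (A.6) and (3.2) give

$$\mathbb E\sum_{k\le T+1}\Delta_k\le\Big(\sum_{k\le T+1}\frac1k\Big)^{1/2}\Big(\frac{4K}n\mathbb EV(v)\Big)^{1/2}+O(1)\lesssim\frac{L_f}\mu K^{5/6}\log T+O(\sqrt{\log T}).$$

Substituting into (A.5) completes the proof. ∎

## Appendix 6: Proof of Lemma 5.1

*Proof* Write $Z=Z_s(\omega)$. One solution is $w_k^*=e^{\mathrm i\omega(k-1)}/Z$ with $S_k^*=w_k^*/\zeta$. Since $s\le\nu^2$, the difference $w-w^*$ has initial energy at most $2|Z|^{-2}$. By (3.3), this energy does not increase. Hence

$$|w_k|+\sqrt s\,|S_k|\lesssim|Z|^{-1}\lesssim\nu^{-2}.$$

Put $U=\sum_{k=1}^Te^{-\mathrm i\omega k}w_{k+1}$ and $U'=\sum_{k=1}^Te^{-\mathrm i\omega k}S_{k+1}$. Multiply the recursion and the identity $w_{k+1}=S_{k+1}-S_k$ by $e^{-\mathrm i\omega k}$, and sum over $k$. This gives

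$$T=(1-s)\zeta U+sU'+O(|w_{T+1}|),\qquad U=\zeta U'+O(|S_{T+1}|).$$

Eliminating $U'$ and using $s/\nu\le\sqrt s$ yields $ZU=T+O(\nu^{-2})$. The sum in the lemma differs from $U$ by a term of modulus $|w_{T+1}|\lesssim|Z|^{-1}$. ∎

## Appendix 7: Proof of Lemma 5.2

*Proof* Write $Z_b=Z_s(\omega_b)=P_b+\mathrm iQ_b$. We seek a solution $w_{k+1}^*=R_k^{-1}(A+\mathrm iB)$ with $A,B\in\mathbb R^N$, and with $S^*$ chosen coordinatewise as in Proposition 3.1(iv). By (5.2), the inclusion becomes

$$Z_b(A_b+\mathrm iB_b)=\epsilon-\mathrm iy_b,\qquad y\in\partial\|\cdot\|(B). \tag{A.7}$$

The real part says that $A_b=(\epsilon+Q_bB_b)/P_b$. The imaginary part then says that $B$ minimizes

$$\|B\|+\sum_b\frac{|Z_b|^2B_b^2/2+\epsilon Q_bB_b}{P_b}.$$

This function is strongly convex, so a solution exists. Its norm is the constant $X=\|A+\mathrm iB\|$.

By (5.1), $P_b\le4\delta\lesssim\epsilon\theta$ for all $b$. Let $b_0$ be the first index with $\nu_{b_0}\ge\nu_*$, so that $|Q_{b_0}|\le2\theta$. If $B=0$, then $X\ge\epsilon/P_{b_0}\gtrsim1/\theta$. Otherwise $y=\kappa B$ with $\kappa=1/\|B\|$, and (A.7) gives

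$$\frac\epsilon{A_b}=P_b+\frac{Q_b^2}{P_b+\kappa},\qquad |y_b|=\frac{\kappa\epsilon|Q_b|}{|Z_b|^2+\kappa P_b},\qquad \|y\|=1. \tag{A.8}$$

*Case 1: $\kappa\epsilon\ge\theta/10$.* The first identity in (A.8) gives

$$\frac1{A_{b_0}}\le\frac{P_{b_0}}\epsilon+\frac{4\theta^2}{\kappa\epsilon}\lesssim\theta.$$

*Case 2: $\kappa\epsilon<\theta/10$.* Call $b$ far if $|\nu_b-\nu_*|\ge\theta$. For such $b$, (A.8) and (5.1) give $|y_b|\le2\kappa\epsilon/|\nu_b-\nu_*|$. The points $\nu_b$ have spacing $\theta$, so

$$\sum_{b\text{ far}}y_b^2\le\frac{4\kappa^2\epsilon^2}{\theta^2}\cdot2\sum_{l\ge1}\frac1{l^2}<\frac12.$$

Every other index has $\nu_*\le2\nu_b$. Hence $|Q_b|\le3\theta$ and $|Z_b|\lesssim\theta$. By (A.7),

$$\frac12\le\sum_{b\text{ not far}}y_b^2\le\sum_{b\text{ not far}}|Z_b|^2|A_b+\mathrm iB_b|^2\lesssim\theta^2X^2.$$

Thus $X\gtrsim1/\theta$ in all cases.

Now let $w$ start from rest and put $e=w-w^*$. Monotonicity of $\partial\psi_k$ gives $\langle(\mathcal Z_se)_k,e_{k+1}\rangle\le0$. Since every $\nu_b\ge\theta$, the initial energy of $e$ is at most $X^2(1+s/\theta^2)$. If $\nu_*\ge\theta$, then $s\ge\theta^2/2$, and (3.3) yields

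$$\sum_{k\ge1}\|e_k\|^2\le X^2\big(1+s^{-1}+\theta^{-2}\big)\le4X^2/\theta^2.$$

Therefore $\sum_{k\le T}\|w_k\|\ge XT-2X\sqrt T/\theta\ge XT/2$. ∎

## Appendix 8: Proof of Theorem 5.3

*Proof* Put $\ell=L_f/3$. Each cost is the sum of a *main part*, which is $2\ell$-Lipschitz, and a common function $\chi(t-D)$ of one extra coordinate $t$. Here

$$\chi(t)=\begin{cases}\ell t^2/D,&|t|\le D/2,\\ \ell(|t|-D/4),&|t|>D/2.\end{cases}$$

The sum is $L_f$-Lipschitz, and $\chi'$ is $(L_f/D)$-Lipschitz. In each construction, zero minimizes the total of the main parts, so we may take $x^*=(0,D)$. Both the algorithm and the regret split between the two blocks of coordinates.

In the extra coordinate, all agents agree and move by at most $\gamma\ell$ per round. This coordinate therefore contributes at least $\frac14n\ell D\min\{T,D/(2\gamma\ell)\}$ to each agent's regret. We show below that the main part contributes

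$$\Omega(n\gamma\ell^2\Lambda T), \tag{A.9}$$

where $\Lambda=\delta^{-1}$, $\delta^{-5/6}$ and $\delta^{-1/2}$ in (a), (b) and (c), respectively. Since $\Lambda\le T$, the two contributions add up to $\Omega(n\ell D\sqrt{\Lambda T})$ for every $\gamma$. This proves the theorem.

*Part (b).* Take an orthonormal basis of the $\lambda_2$-eigenspace in $\mathbb R^n$. Let $\Phi_i\in\mathbb R^q$ list the values of the basis vectors at agent $i$, multiplied by $\sqrt{n/q}$. By vertex-transitivity, the projector onto this eigenspace has constant diagonal. Hence

$$\|\Phi_i\|=1,\qquad \sum_i\Phi_i=0,\qquad \sum_i\Phi_i\Phi_i^{\rm T}=\frac nqI.$$

For row vectors $(v_0,v)\in\mathbb C\times\mathbb C^N$, set $\Psi_k(v_0,v)=\psi_k(v)-\langle e^{\mathrm i\omega_1k},v_0\rangle$. For $x\in\mathbb C^{q\times(N+1)}$ with the Frobenius norm, define the main part by

$$\ell\,\Psi_k(\Phi_i^{\rm T}x)+\ell\,\|x-\Phi_i\Phi_i^{\rm T}x\|. \tag{A.10}$$

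The two terms act on orthogonal subspaces and $\Psi_k$ is $\sqrt3$-Lipschitz, so (A.10) is $2\ell$-Lipschitz. Jensen's inequality gives $\sum_i\Psi_k(\Phi_i^{\rm T}x)\ge0$. For $x\ne0$, we also have

$$\sum_i\|x-\Phi_i\Phi_i^{\rm T}x\|\ge\frac1{\|x\|}\sum_i\|x-\Phi_i\Phi_i^{\rm T}x\|^2=n\Big(1-\frac1q\Big)\|x\|.$$

Thus the sum of (A.10) over the agents is at least $n\ell\|x\|/2$, and it vanishes at zero.

Let $w$ solve $(\mathcal Z_sw)_k\in-\partial\Psi_k(w_{k+1})$ from rest. Then $x_k^i=\gamma\ell\,\Phi_iw_k$ satisfies the oDM recursion. Indeed, $\partial\Psi_k$ is invariant under positive scaling of its argument, and zero is a subgradient of the second term of (A.10) at these points. By uniqueness, these points are the oDM iterates. Every agent's regret on the main part is therefore at least $\frac12n\gamma\ell^2\sum_{k\le T}\|w_k\|$.

If $\nu_*\ge\theta$, apply Lemma 5.2 to the last $N$ coordinates of $w$. If $\nu_*<\theta$, apply Lemma 5.1 to its first coordinate, noting that $|Z_s(\omega_1)|\le3\theta$. In both cases $\sum_{k\le T}\|w_k\|\gtrsim T/\theta$, which proves (A.9).

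*Parts (a) and (c).* Choose a real $\lambda_2$-eigenvector $\phi$ and an agent $j$ with $\phi_j=\max_i|\phi_i|=1$. Let $\omega\in(0,\pi/3]$ be a multiple of $2\pi/T$, and let $G_k=ce^{\mathrm i\omega(k-1)}$ with $|c|=1$. For $x\in\mathbb C$, take the main part

$$\ell\,\langle G_k-\phi_ie^{\mathrm i\omega k},x\rangle.$$

Its total is identically zero, since $\sum_i\phi_i=0$ and $\sum_{k\le T}G_k=0$. The iterates are $x_k^i=\gamma\ell(\phi_iw_k-\sum_{l<k}G_l)$, with $w$ the response to $e^{\mathrm i\omega k}$. Write $Z=Z_s(\omega)$. When $\nu\ge\nu_*$, Lemma 5.1 shows that agent $j$ has regret

$$n\gamma\ell^2\Big(\sum_{k\le T}\langle G_k,w_k\rangle+\frac T2\Big)\ge n\gamma\ell^2T\Big(\operatorname{Re}\frac{\bar c}Z-\frac{C'}{|Z|\nu^2T}\Big). \tag{A.11}$$

For (a), choose $\nu\in[\nu_*+\delta,\nu_*+2\delta]$ and $c=|Z|/Z$. By (5.1), $\operatorname{Re}(\bar c/Z)=1/|Z|\gtrsim1/\delta$.

For (c), choose $\nu\in[4\sqrt\delta,5\sqrt\delta]$ and $c=-\mathrm i$, independently of the parameters. For every $s\in(0,\delta]$, (5.1) gives $Q\asymp|Z|\asymp\sqrt\delta$. Hence $\operatorname{Re}(\bar c/Z)=Q/|Z|^2\asymp\delta^{-1/2}$.

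In both cases, $T\ge C\delta^{-2}$ ensures that a suitable multiple of $2\pi/T$ exists. It also makes the error term in (A.11) at most half of the main term. This proves (A.9). ∎

## Appendix 9: Proof of Theorem 5.4

*Proof* Let $f_k^i$ be (A.10) plus the function $-\ell t$ of one extra coordinate. In every round, the sum of the regularized costs is minimized at $(0,\ell/\mu)$. Both blocks therefore contribute nonnegative regret. Fix $(\rho,\eta)$. Constants in $O(\cdot)$ may depend on everything except $k$ and $T$.

In the extra coordinate, the error $t_k-\ell/\mu$ is multiplied by $(1+\gamma\mu/(k+1))^{-1}$ in round $k$. Its modulus is thus at least $(\ell/\mu)k^{-\gamma\mu}$. If $\gamma\mu\le1/4$, the regret grows at least like $\sqrt T$ and the claim follows.

Suppose that $\gamma\mu>1/4$. By (A.4) and the argument of Appendix 8, the main block of the iterates is $x_k^i=\gamma\ell\,\Phi_iw_k/k$, where

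$$(\mathcal Z_sw)_k\in-\partial\Psi_k(w_{k+1})+(1-s)\frac{w_k}k-\gamma\mu\frac{w_{k+1}}{k+1}.$$

The subgradients are bounded, so $w$ is bounded as in Appendix 5.

Let $e$ be the difference between the last $N$ coordinates of $w$ and the solution $w^*$ of Lemma 5.2. Monotonicity gives $\langle(\mathcal Z_se)_k,e_{k+1}\rangle\le O(1/k)$. By (3.3), $\sum_{k\le T}\|e_k\|^2=O(\log T)$, and hence $\sum_{k\le T}\|e_k\|/k=O(\sqrt{\log T})$. It follows that

$$\mathcal R^j\ge\frac{n\gamma\ell^2}2\sum_{k\le T}\frac{\|w_k\|}k\ge\frac{n\ell^2}{8\mu}X\log T-O(\sqrt{\log T}).$$

Since $X\gtrsim\delta^{-5/6}$, the theorem follows. ∎

## References

[1] Xu, H.-F., Ling, Q., Ribeiro, A.: Online learning over a decentralized network through ADMM. J. Oper. Res. Soc. China **3**, 537–562 (2015)

[2] Wang, H., Banerjee, A.: Online alternating direction method. In: Proceedings of International Conference on Machine Learning (2012)

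[3] Hosseini, S., Chapman, A., Mesbahi, M.: Online distributed ADMM on networks. arXiv:1412.7116

[4] Akbari, M., Gharesifard, B., Linder, T.: Individual regret bounds for the distributed online alternating direction method of multipliers. IEEE Trans. Autom. Control **64** (2019)

[5] Yan, F., Sundaram, S., Vishwanathan, S., Qi, Y.: Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. IEEE Trans. Knowl. Data Eng. **25**, 2483–2493 (2013)

[6] Wan, Y., Wei, T., Xue, B., Song, M., Zhang, L.: Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173

[7] Yang, S., Yang, W., Jiang, W., Wan, Y., Zhang, L.: Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334

[8] Iutzeler, F., Bianchi, P., Ciblat, P., Hachem, W.: Explicit convergence rate of a distributed alternating direction method of multipliers. arXiv:1312.1085

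[9] França, G., Bento, J.: How is distributed ADMM affected by network topology? arXiv:1710.00889

[10] Mackenzie, P.: An improved hybrid Monte Carlo method. Phys. Lett. B **226**, 369–371 (1989)

[11] Altschuler, J., Parrilo, P.: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790

[12] Golse, F., Lions, P.-L., Perthame, B., Sentis, R.: Regularity of the moments of the solution of a transport equation. J. Funct. Anal. **76**, 110–125 (1988)

[13] Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)

[14] Levin, D., Peres, Y.: Markov Chains and Mixing Times, 2nd edn. American Mathematical Society, Providence (2017)

[15] Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
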